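# Scattering norms and edge regularity: sharp decay, a converse, and a lower bound for denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order scattering coefficients are sensitive to the regularity of image edges, although they involve no elongated filter. For cartoon images with $\mathbf C^\alpha$ edges, $1\le\alpha\le2$, Cuvelle-Magar and Mallat proved that their $\mathbf L^1$ norms, at scales $2^j<2^{j'}$ and in perpendicular directions, are $O(2^{sj'})$ for every $s<\alpha$. We prove the bound $O(2^{j}2^{(\alpha-1)j'})$ and show that it is optimal in both scales. In the absence of corners it holds up to $\alpha=3$. Neither of the thresholds $2$ and $3$ can be raised. For $1<\alpha<2$ we also prove a converse: if the contrast does not vanish, this decay holds if and only if the edge tangents belong to the Besov space $\mathbf B^{\alpha-1}_{1,\infty}$. Finally, we disprove the conjecture that the scattering denoiser of the same authors is asymptotically minimax. Its maximum error is at least of order $\sigma^{2/3}$ at noise level $\sigma$, whatever the resolution and the normalisation of the penalty.

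## 1 Introduction

Images made of smooth regions separated by regular curves are a standard test for non-linear estimation. If regions and curves are $\mathbf C^\alpha$, the minimax squared error in a white noise of variance $\sigma^2$ is of order $\sigma^{2\alpha/(\alpha+1)}$, as shown by Korostelev and Tsybakov [9]. Wavelet thresholding [7] misses this rate for $\alpha>1$, because the number of large wavelet coefficients depends on the length of an edge and not on its regularity. Curvelets [5] and bandlets [14] address this problem with vectors stretched along the edge.

A scattering transform [11, 2] instead iterates wavelet convolutions and moduli, in the manner of a convolutional network. Cuvelle-Magar and Mallat [6] discovered that two layers suffice to detect the regularity of an edge. If the two wavelets have perpendicular orientations, then one of them has vanishing moments along the tangent. Their main theorem, recalled in Section 2.2, bounds the resulting $\mathbf L^1$ norm by $C2^{sj'}$ for all $s<\alpha\le2$, where $2^{j'}$ is the scale of the second wavelet. This bound does not reach $s=\alpha$ and does not involve the first scale $2^j$. It also leaves open whether fast decay forces the edges to be regular.

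Our main theorem, in Section 3.1, gives the bound $C2^j2^{(\alpha-1)j'}$. The first layer turns an edge into a ridge of mass proportional to $2^j$, and the second measures how much its tangent varies over a distance $2^{j'}$. The theorem also covers $2<\alpha\le3$ when there is no corner. Section 3.2 gives matching lower bounds and a converse. Scattering norms thus characterise the Besov regularity of edges, much as wavelet norms characterise that of functions [12].

The paper [6] also introduces a denoiser which penalises some scattering norms and rewards others, and conjectures from numerical evidence that it is minimax up to a logarithm. Section 3.3 shows that this conjecture is false as stated. The rewarded norms are large for isolated spikes, and this makes the estimator retain a fixed fraction of the noise. All proofs are in the appendices.

## 2 Geometrically regular images and scattering coefficients

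We first give a quantitative form of the image model of [14, 6], and then review what is known about its scattering coefficients. Images are real and $\mathbb Z^2$-periodic. Norms of periodic functions are computed over one period.

### 2.1 Image model

If $\alpha=p+\beta$ with $p$ an integer and $0<\beta\le1$, the $\mathbf C^\alpha$ norm controls the derivatives of order at most $p$ and the $\beta$-Hölder constant of those of order $p$. A $\mathbf C^2$ function thus has a Lipschitz gradient.

**Edges and corners.** An *arc* is a curve
$$x(t)=x_0+te+\gamma(t)n,\qquad t\in I,$$
where $(e,n)$ is an orthonormal basis, $I$ is a compact interval of length at most $1$, and $\gamma$ is continuously differentiable with $|\gamma'|\le L$. For $0<\delta\le1/2$, its *lens* is the open set
$$\Omega=\{x(t)+yn:\ t\in I,\ |y|<\delta\operatorname{dist}(t,\partial I)\}.$$
An *edge set* $\Gamma$ is the union of $N$ arcs and their integer translates, whose lenses are all pairwise disjoint.

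Any finite family of continuously differentiable curves on the torus with no tangential intersection is of this form. Indeed, cut the curves at their intersections and into short pieces. Arcs with a common endpoint leave it in different directions, so the lenses are disjoint for small $\delta$.

**Definition 2.1.** Let $\alpha>1$. An image $f$ is *piecewise* $\mathbf C^\alpha$ if its $\mathbf C^\alpha$ norm is at most $L$ on every open disc which avoids an edge set $\Gamma$. It is *geometrically* $\mathbf C^\alpha$ if, in addition, $\|\gamma_i\|_{\mathbf C^\alpha}\le L$ for each arc. It has *no corner* if, in every disc of radius $\delta$, the set $\Gamma$ is empty or coincides, in suitable orthonormal coordinates, with the graph of a function whose $\mathbf C^\alpha(\mathbb R)$ norm is at most $L$.

The jump across an arc is $J(t)=\lim_{y\downarrow0}[f(x(t)+yn)-f(x(t)-yn)]$. It is bounded and Lipschitz, because $t\mapsto f(x(t)\pm yn)$ has a bounded derivative as long as the point stays in the lens.

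**Mean regularity of tangents.** For $v\in\mathbf L^1(\mathbb R)$, let
$$\Delta(v,h)=\sup_{|y|\le h}\|v(\cdot+y)-v\|_1 .$$
It satisfies $\Delta(v,\lambda h)\le(1+\lambda)\Delta(v,h)$. For $0<\beta<1$, the condition $\Delta(v,h)=O(h^\beta)$ defines the Besov space $\mathbf B^\beta_{1,\infty}$. We extend each $\gamma_i$ continuously by constants outside its interval and set
$$\Delta_\Gamma(h)=\sum_{i=1}^N\Delta(\gamma_i',h).$$
If the arcs are $\mathbf C^\alpha$ with $1<\alpha\le2$, then $\Delta_\Gamma(h)\le Ch^{\alpha-1}$ for $h\le1$, since the endpoints contribute $O(h)$.

### 2.2 Directional wavelets and scattering norms

**Wavelets.** For a function $\theta$ on $\mathbb R^2$ we write $\theta_j(u)=2^{-2j}\theta(2^{-j}u)$. We say that $\theta$ has fast decay if it decays faster than any power. Let $\psi$ be a complex wavelet with $\|\psi\|_1=1$, and let $\psi^k$ be its rotation by $k\pi/4$, for $0\le k<4$. We always assume:

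- **(W1)** $\psi$ is continuously differentiable, and $\psi$ and $\nabla\psi$ have fast decay.
- **(W2)** $\psi$ has a zero integral on every line whose angle with the horizontal axis is in $[-\pi/4,\pi/4]$.

Both follow from the hypotheses of [6, Theorem 3.2]. There $\psi$ is $\mathbf C^2$ with fast decay, and the decay of its gradient results from $|\nabla\psi(u)|\le C(h+h^{-1}\sup_{|u'-u|\le1}|\psi(u')|)$ for $0<h\le1$. In Section 3.2 we also need:

- **(W3)** For every $\omega\ne0$, there are $j\in\mathbb Z$, $k<4$ and a sign such that $\hat\psi^k(\pm2^j\omega)\neq0$.

This is implied by the Littlewood–Paley condition which makes the wavelet transform invertible.

**Known decay.** Let $k^\perp=(k+2)\bmod4$ and
$$S^k_{j,j'}f=\big\||f*\psi^k_j|*\psi^{k^\perp}_{j'}\big\|_1 .$$
Let $2^{j_M}\le1$ be the largest scale. Theorem 3.2 of [6] states that if $f$ is geometrically $\mathbf C^\alpha$ with $\alpha\le2$, then for all $s<\alpha$
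$$S^k_{j,j'}f\le C_{f,s}\,2^{sj'},\qquad j<j'\le j_M. \tag{1}$$
Since $f$ has bounded variation, we also have
$$S^k_{j,j'}f\le\|f*\psi_j^k\|_1\le C2^j. \tag{2}$$
Inequality (2) remains true for Lipschitz edges and is the case $\alpha=1$ of the bound below. We therefore only consider $\alpha>1$.

## 3 Measuring edge regularity with a scattering transform

### 3.1 Decay in both scales

The following theorem separates the roles of the two scales.

**Theorem 3.1.**

*(i) Let $1<\alpha\le2$. If $f$ is piecewise $\mathbf C^\alpha$, then for all $j\le j'\le0$ and $k<4$*
$$S^k_{j,j'}f\le C\,2^j\big(2^{(\alpha-1)j'}+\Delta_\Gamma(2^{j'})\big). \tag{3}$$
*In particular, if $f$ is geometrically $\mathbf C^\alpha$, then*
$$S^k_{j,j'}f\le C\,2^{j}\,2^{(\alpha-1)j'}. \tag{4}$$

*(ii) Let $2<\alpha\le3$, and suppose that $\psi$ has continuous second derivatives with fast decay. If $f$ is geometrically $\mathbf C^\alpha$ and has no corner, then (4) holds.*

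*The constants depend only on $\psi,\alpha,N,L,\delta$.*

The proof is in Appendix B. The right side of (4) equals $C2^{j-j'}2^{\alpha j'}$. It thus reaches the endpoint $s=\alpha$ in (1) and gains a further factor $2^{j-j'}$. The endpoint bound even survives a summation over the first scale:
$$\sum_{j\le j'}S^k_{j,j'}f\le C2^{\alpha j'} .$$
For $\alpha=2$ and $j=2j'$, which is the parabolic scaling of curvelets, (1) and (2) give at best $2^{2j'}$, whereas (4) gives $2^{3j'}$.

**Ridges instead of pointwise bounds.** We keep from [6] the idea of complementary vanishing moments. The proof in [6] then bounds coefficients pointwise, following the bandlet analysis of [14]. We instead approximate $|f*\psi^k_j|$ in $\mathbf L^1$ by a superposition of measures carried by translates of the edge. Both layers are then convolutions of a wavelet with a measure on a curve, and the same lemma applies to each.

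For $\alpha>2$ the modulus must be differentiated twice, which is possible in the sense of measures because it is convex. This property is classical [15], and is related to the boundedness of the modulus on Besov spaces [1, 13]. Getter and Trapasso [8] recently used it for one-dimensional scattering, when the second scale is much finer than the first.

### 3.2 Optimality and converse

The next theorem shows that neither the exponents nor the ranges of $\alpha$ in Theorem 3.1 can be improved.

**Theorem 3.2.** *Assume (W3) and let $1<\alpha\le3$. There are $c>0$ and $j_0\ge0$ such that the following holds for all $j'\le-j_0$ and $j\le j'-j_0$.*

*(i) There is a geometrically $\mathbf C^\alpha$ image $f$ with no corner, whose parameters $N,L,\delta$ do not depend on $j,j'$, such that $S^0_{j,j'}f\ge c\,2^j2^{(\alpha-1)j'}$.*

*(ii) The square $f=\mathbf 1_{[0,1/2]^2}$ satisfies $S^0_{j,j'}f\ge c\,2^j2^{j'}$.*

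*(iii) The image $f(u)=\mathbf 1_{[0,1/2]}(u_1)\sin(2\pi u_2)$ satisfies $S^0_{j,j'}f\ge c\,2^j2^{2j'}$.*

The proof is in Appendix C. By (ii), corners prevent (4) from holding for any $\alpha>2$. By (iii), a change of sign of the contrast prevents it for any $\alpha>3$, even along a straight edge. The latter is an analogue for edges of the effect of simple zeros computed in [8].

**From decay to regularity.** Corners and curvature can be read from the asymptotics of shearlet coefficients [10], which use increasingly elongated filters. The following theorem recovers the regularity of edges from scattering norms with four fixed orientations. The edges are only assumed to be piecewise continuously differentiable, and may have corners and junctions.

**Theorem 3.3.** *Assume (W3) and let $1<\alpha<2$. Let $f$ be piecewise $\mathbf C^\alpha$, with jumps bounded away from zero. The following are equivalent.*

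*(a) There is $C$ such that $S^k_{j,j'}f\le C2^j2^{(\alpha-1)j'}$ for all $j<j'\le j_M$ and $k<4$.*

*(b) For each arc, $\gamma_i'\in\mathbf B^{\alpha-1}_{1,\infty}$.*

The proof is in Appendix D. It lets $j$ tend to $-\infty$ in $2^{-j}S^k_{j,j'}f$, so it relies on the factor $2^j$ which is absent from (1).

### 3.3 The scattering denoiser is not minimax

**The estimator.** Let $\varphi$ be a real scaling function with fast decay and orthonormal integer translates. We suppose that $\varphi*\psi\ne0$, which is automatic if $\varphi$ has compact support, because $\hat\varphi$ is then analytic. For $j_m\le j_M$, let $\mathbf V$ be the space of dimension $d=2^{-2j_m}$ spanned by the periodised translates of $\varphi_{j_m}$ on the grid $2^{j_m}\mathbb Z^2$. One observes $P_{\mathbf V}g=P_{\mathbf V}f+Z$ with $Z\sim\mathcal N(0,\sigma^2\mathrm{Id})$. The estimator of [6] is
$$\hat f\in\operatorname*{argmin}_{h\in\mathbf V}\ \tfrac12\|h-P_{\mathbf V}g\|^2+\sigma^2U(h), \tag{5}$$
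where, with non-negative weights,
$$
\begin{aligned}
U(h)=\sum_{j=j_m}^{j_M}\sum_{k<4}\Big(&\lambda_12^{-j}\|h*\psi_j^k\|_1+\lambda_2\sum_{j<j'\le0}2^{-j'}S^k_{j,j'}h\\
&-\sum_{k'\ne k^\perp}\eta_{k'-k}\sum_{j<j'\le0}2^{-j}\big\||h*\psi_j^k|*\psi_{j'}^{k'}\big\|_1\Big).
\end{aligned}\tag{6}
$$
The weights in [6] are $\lambda_1=1.9$, $\lambda_2=1.4$, $\eta_0=0.52$ and $\eta_{\pm1}=0.10$, for all $\sigma$. Conjecture 3.3 of [6] asserts that the maximum error over geometrically $\mathbf C^\alpha$ images is $O(|\log\sigma|\,\sigma^{2\alpha/(\alpha+1)})$ for $1\le\alpha\le2$.

**Theorem 3.4.** *Let $\Lambda$ contain the zero image and the stripes $\mathbf 1_{[0,t]}(u_1)$ for $1/4\le t\le3/4$. Suppose that $\eta_0>0$ and let $\varrho=(\lambda_1+\lambda_2)/\eta_0$. There is $C$, depending only on $\psi$ and $\varphi$, such that for all $\sigma\le1$, all $j_m\le j_M\le0$ and any measurable choice of minimiser in (5),*
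$$\sup_{f\in\Lambda}\mathbb E\|\hat f-f\|^2\ge e^{-C(1+\varrho)}\,\sigma^{2/3}.$$

The proof is in Appendix E. These images are geometrically $\mathbf C^\alpha$ for every $\alpha$, and $2\alpha/(\alpha+1)\ge1$, so the conjecture fails for all $1\le\alpha\le2$. Replacing the factor $\sigma^2$ in (5) by any positive function of $\sigma$ and $d$ does not help, because it leaves $\varrho$ unchanged. Neither do weights depending on $\sigma$, as long as $\varrho=o(|\log\sigma|)$.

**Spikes are rewarded.** For an isolated spike, Young's inequality in the second layer is nearly an equality at all large scales $2^{j'}$. This is known from the scattering analysis of point processes [4, 3]. The negative sum over $j'$ in (6) therefore grows with the spacing of the spikes, and eventually exceeds the positive terms.

The constant in Theorem 3.4 may be very small, so the theorem does not contradict the experiments of [6] on $128^2$ pixels. It does not cover variants where $\varrho$ grows at least like $|\log\sigma|$, or where the negative terms have their own coarser cut-off, as considered for the experiments in [6, Appendix D]. We do not know whether such a variant can be minimax.

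## Appendix A. Convolutions along a curve

In all appendices, $a=2^j\le b=2^{j'}\le1$, $\beta=\alpha-1$ and $\psi^\perp=\psi^{k^\perp}$. The constants $C,c>0$ may change between occurrences. The periodisation $\Pi G=\sum_{p\in\mathbb Z^2}G(\cdot+p)$ commutes with convolutions and does not increase $\mathbf L^1$ norms.

**Blind directions.** A continuous function with fast decay is *blind* to a direction if it has a zero integral on all lines of that direction. Equivalently, its Fourier transform vanishes on the normal line. Blindness to a closed interval of directions means that the Fourier transform vanishes on a cone which is the closure of its interior. It is therefore preserved by differentiation and by multiplication with polynomials.

The wavelet $\psi^k$ is blind to $\mathcal A_k=[(k-1)\pi/4,(k+1)\pi/4]$, modulo $\pi$. The wavelet $\psi^\perp$ is blind to all directions outside the interior of $\mathcal A_k$.

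Let $\xi$ be the unit vector of angle $k\pi/4$, let $\partial=\xi\cdot\nabla$, and define
$$\Theta(u)=\int_{-\infty}^0\psi^k(u+r\xi)\,dr=-\int_0^\infty\psi^k(u+r\xi)\,dr .$$
Then $\partial\Theta=\psi^k$. On one of the two half-lines we have $|u+r\xi|^2\ge|u|^2+r^2$, so $\Theta$ inherits the regularity and decay of $\psi^k$. Since $i(\xi\cdot\omega)\hat\Theta=\hat\psi^k$ and $\hat\Theta$ is continuous, $\Theta$ is blind to $\mathcal A_k$. Repeating the construction gives $\Xi$, with the same properties and $\partial\Xi=\Theta$. Both have a zero integral.

**Ridges.** Let $x(t)=x_0+te+\gamma(t)n$ for $t\in\mathbb R$, where $\gamma$ is $L$-Lipschitz. For a bounded, compactly supported $v$, let $\nu[v]=\int v(t)\delta_{x(t)}\,dt$. The ridge of profile $F(t,s)$ is defined by
$$R_jF\big(x(t)+asn\big)=F(t,s),\qquad\text{so that}\qquad\|R_jF\|_1=a\|F\|_1 .$$
It is a superposition of translated measures:
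$$R_jF=a\int\nu[F(\cdot,s)](\cdot-asn)\,ds. \tag{7}$$
We write kernels $\theta(\tau,s)$ in the basis $(e,n)$ and set
$$\theta^\flat(q,s)=\int\theta(\tau,s+q\tau)\,d\tau .$$
Thus $\theta^\flat(q,\cdot)=0$ exactly when $\theta$ is blind to the direction $e+qn$. If $\theta$ and its derivatives up to a given order have fast decay, then $\theta^\flat$ and its derivatives up to that order have fast decay in $s$, uniformly for bounded $q$. When its arguments are omitted, $\theta^\flat$ is evaluated at $(\gamma'(t),s)$.

**Lemma A.1.** *Let $\theta$ satisfy (W1), and define $F$ by $a\,\nu[v]*\theta_j=R_jF$, so that $\|\nu[v]*\theta_j\|_1=\|F\|_1$.*

*(a) We have*
$$\|F-v\,\theta^\flat\|_1\le C\big(\Delta(v,a)+\|v\|_\infty\Delta(\gamma',a)\big).$$
*The same holds for periodic $v$ and $\gamma$, with norms in $t$ taken over a period.*

*(b) Let $1<\beta\le2$ and $\|\gamma\|_{\mathbf C^{\beta+1}}\le L$, and let $\theta$ have continuous second derivatives with fast decay. Suppose that $\|v_0\|_1+\|v_1\|_1\le A$ and that, for all $\tau\in\mathbb R$,*
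$$\int|v(t-a\tau)-v_0(t)+a\tau v_1(t)|\,dt\le Aa^\beta(1+\tau^2). \tag{8}$$
*Then*
$$\Big\|F-v_0\,\theta^\flat+av_1(\tau\theta)^\flat+\tfrac a2v_0\gamma''(\tau^2\partial_s\theta)^\flat\Big\|_1\le CAa^\beta .$$

*Proof.* Writing the parameter of the curve as $t-a\tau$ in the convolution gives
$$F(t,s)=\int v(t-a\tau)\,\theta\big(\tau,s+\tau\gamma'(t)+D\big)\,d\tau,\qquad D=\int_0^\tau\big(\gamma'(t-ar)-\gamma'(t)\big)dr .$$
Since $D$ does not depend on $s$, we can use
$$\int|\theta(\tau,s+D)-\theta(\tau,s)|\,ds\le|D|\int|\partial_s\theta(\tau,s)|\,ds. \tag{9}$$

(a) Replacing $v(t-a\tau)$ by $v(t)$ changes $F$ in $\mathbf L^1$ by at most $\Delta(v,a)\iint(1+|\tau|)|\theta|$. We then remove $D$ with (9), using $\int|D|\,dt\le|\tau|(1+|\tau|)\Delta(\gamma',a)$.

(b) By (8), replacing $v(t-a\tau)$ by $v_0(t)-a\tau v_1(t)$ costs $CAa^\beta$. Moreover,
$$|D|\le Ca\tau^2,\qquad|D+\tfrac a2\gamma''(t)\tau^2|\le Ca^\beta|\tau|^{\beta+1}.$$
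In the term containing $a\tau v_1$, removing $D$ costs $CAa^2$ by (9). In the term containing $v_0$, we expand $\theta$ to first order in $D$. The integral in $s$ of the remainder is at most $D^2\int|\partial_s^2\theta|\,ds$, which also costs $CAa^2$. Finally, replacing $D$ by $-\frac a2\gamma''\tau^2$ in the linear term costs $CAa^\beta$. ∎

The next lemma lets us take the modulus of each arc's contribution separately.

**Lemma A.2.** *Let $\Omega_i$ be finitely many sets which, together with their integer translates, are pairwise disjoint. For $G_i\in\mathbf L^1(\mathbb R^2)$,*
$$\Big\|\,\Pi\sum_i|G_i|-\big|\Pi\sum_iG_i\big|\,\Big\|_1\le2\sum_i\int_{\mathbb R^2\setminus\Omega_i}|G_i| .$$
*Suppose that the $\Omega_i$ are the lenses of an edge set and that $G_i=\nu_i[v_i]*\theta_j$, where $v_i$ is supported in $I_i$ and $\theta$ has fast decay. Then the right side is at most $Ca\max_i\|v_i\|_\infty$.*

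*Proof.* The left side vanishes if each $G_i$ is replaced by $G_i\mathbf 1_{\Omega_i}$, so the first claim follows from the triangle inequality.

A lens contains the disc of centre $x(t)$ and radius $r(t)=\delta\operatorname{dist}(t,\partial I)/(4+4L)$. Hence
$$\int_{\mathbb R^2\setminus\Omega}|\nu[v]*\theta_j|\le\|v\|_\infty\int_I\int_{|u|\ge r(t)/a}|\theta(u)|\,du\,dt\le Ca\|v\|_\infty .\qquad∎$$

## Appendix B. Proof of Theorem 3.1

Each part applies Lemma A.1 twice. At scale $a$, it shows that the first layer is close to a ridge, which vanishes where the tangent is in $\mathcal A_k$. At scale $b$, its main terms vanish, because $\psi^\perp$ is blind to all other tangents.

### B.1 The case $\alpha\le2$

**First layer.** Let $f_1$ be the pointwise derivative of $f$ in the direction $\xi$, outside $\Gamma$. By the divergence theorem, the distributional derivative of $f$ is
$$\partial f=f_1+\Pi\sum_i\nu_i[v_i],\qquad v_i=\mathbf 1_{I_i}\,J_i\;\xi\cdot(n_i-\gamma_i'e_i). \tag{10}$$
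The $v_i$ are bounded, and $\Delta(v_i,h)\le C(h+\Delta(\gamma_i',h))$.

We have $|f_1(u+y)-f_1(u)|\le C|y|^\beta$ unless $u$ is within distance $|y|$ of $\Gamma$. Such points have area $O(|y|)$ and $f_1$ is bounded. Hence $\|f_1(\cdot+y)-f_1\|_1\le C|y|^\beta$. Since $\int\Theta=0$, it follows that
$$\|f_1*\Theta_j\|_1\le Ca^\beta. \tag{11}$$

Now $f*\psi_j^k=a\,\partial f*\Theta_j$. We insert (10), discard $f_1$ by (11), separate the arcs by Lemma A.2, and apply Lemma A.1(a) to each of them. This gives
$$\Big\||f*\psi^k_j|-\Pi\sum_iR_jW_i\Big\|_1\le Ca\big(a^\beta+\Delta_\Gamma(a)\big),\qquad W_i(t,s)=\big|v_i(t)\,\Theta^\flat(\gamma_i'(t),s)\big|, \tag{12}$$
where each ridge is taken along its own arc.

**Second layer.** Fix an arc and a value of $s$, and let $v=W_i(\cdot,s)$. The decay of $\Theta^\flat$ and $\partial_q\Theta^\flat$ gives
$$\|v\|_\infty\le\frac C{1+s^2},\qquad\Delta(v,b)\le\frac{C\,(b+\Delta(\gamma_i',b))}{1+s^2}.$$
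Apply Lemma A.1(a) at scale $b$ with $\theta=\psi^\perp$. Its main term $v(t)(\psi^\perp)^\flat(\gamma_i'(t),\cdot)$ is zero for every $t$. Indeed, the first factor vanishes if the tangent is in $\mathcal A_k$, and the second vanishes otherwise. Thus
$$\|\nu_i[v]*\psi^\perp_{j'}\|_1\le\frac{C\,(b+\Delta(\gamma_i',b))}{1+s^2}.$$
Integrating in $s$ with (7) yields $\|R_jW_i*\psi_{j'}^\perp\|_1\le Ca(b+\Delta(\gamma_i',b))$. The error in (12) is not increased by a convolution with $\psi^\perp_{j'}$. Since $a\le b\le 1$, $\beta\le1$ and $\Delta_\Gamma$ is non-decreasing, we obtain (3). ∎

### B.2 The case $2<\alpha\le3$

Here $1<\beta\le2$. Cutting the edges into arcs would cost $O(ab)$, so we localise smoothly. Write $1=\sum_\chi\Pi\chi$, with finitely many smooth $\chi\ge0$, each supported in a disc of radius $\delta/4$. It suffices to prove that
$$\big\||\chi\cdot(f*\psi_j^k)|*\psi_{j'}^\perp\big\|_{\mathbf L^1(\mathbb R^2)}\le Cab^\beta. \tag{13}$$

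**First layer.** Apply (10) to $f$ and then to $f_1$. With $\mu_0,\mu_1$ the singular parts of $\partial f,\partial f_1$, and $f_2$ the pointwise second derivative in the direction $\xi$,
$$f*\psi_j^k=a\,\mu_0*\Theta_j+a^2\mu_1*\Xi_j+a^2f_2*\Xi_j .$$
As in (11), the last term has norm $O(a^\alpha)$.

Let $\tilde\chi$ be smooth, equal to $1$ on the concentric disc of radius $\delta/2$, and compactly supported in that of radius $\delta$. By fast decay, replacing $\mu_l$ by $\tilde\chi\mu_l$ causes an error $O(a^3)$ on the support of $\chi$. If $\Gamma$ misses the large disc, this proves (13).

Otherwise $\tilde\chi\mu_l=\nu[w_l]$ on a single $\mathbf C^\alpha$ graph. We may cut off $\gamma$ away from the disc, so that $\gamma,w_0,w_1$ are supported in an interval of bounded length. The functions $t\mapsto f(x(t)\pm yn)$ have two bounded derivatives, so the jump of $f$ is $\mathbf C^2$. Hence $w_0$ is $\mathbf C^\beta$. Similarly, $w_1$ is Lipschitz.

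Apply Lemma A.1(b) to $w_0$, with $(v_0,v_1)=(w_0,w_0')$, and Lemma A.1(a) to $w_1$. We get
$$\|\chi\cdot(f*\psi^k_j)-R_jG\|_1\le Ca^\alpha,\qquad G=G_0+aG_1, \tag{14}$$
where
$$
\begin{aligned}
G_0&=\chi(x(t)+asn)\,w_0\,\Theta^\flat,\\
G_1&=\chi(x(t)+asn)\,\big[w_1\Xi^\flat-w_0'(\tau\Theta)^\flat-\tfrac12w_0\gamma''(\tau^2\partial_s\Theta)^\flat\big].
\end{aligned}
$$
Fix $s$, regard these as functions of $t$, and let $A=(1+s^2)^{-1}$. Then
$$\|G_0\|_{\mathbf C^\beta}+\|G_1\|_{\mathbf C^{\beta-1}}\le CA .$$
Both functions vanish on the open set $B$ of parameters $t$ whose tangent is in the interior of $\mathcal A_k$. So does $G_0'$, and therefore
$$|G(t-b\tau)|\le CA\big(|b\tau|^\beta+a|b\tau|^{\beta-1}\big)\le CAb^\beta(1+\tau^2),\qquad t\in B. \tag{15}$$

**Regularity of the modulus.** Let $H$ be the convolution of $G(\cdot,s)$ with a smooth even mollifier of width $b$. Since $a\le b$,
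$$\|G-H\|_1\le CAb^\beta,\qquad\|H\|_1+\|H'\|_1\le CA,\qquad\|H''\|_1\le CAb^{\beta-2}.$$
Direct differentiation and the Cauchy–Schwarz inequality give $\big(\sqrt{|H|^2+\varepsilon}\big)''\ge-|H''|$ for $\varepsilon>0$. The left side has a zero integral, so its $\mathbf L^1$ norm is at most $2\|H''\|_1$. Letting $\varepsilon\to0$ shows that $|H|''$ is a measure of total variation at most $2\|H''\|_1$. Taylor's formula then gives
$$\int\Big||G|(t-b\tau)-|H|(t)+b\tau|H|'(t)\Big|dt\le\|G-H\|_1+b^2\tau^2\|H''\|_1\le CAb^\beta(1+\tau^2). \tag{16}$$

**Second layer.** Set $v=|G|$, $v_0=|H|\mathbf 1_{B^c}$ and $v_1=|H|'\mathbf 1_{B^c}$. Condition (8) holds at scale $b$ with constant $CA$. On $B^c$ this follows from (16). On $B$ it follows from (15), because the support of $G$ has bounded length.

Apply Lemma A.1(b) with $\theta=\psi^\perp$. Its three main terms vanish on $B$ by construction. They vanish on $B^c$ because $\psi^\perp$, $\tau\psi^\perp$ and $\tau^2\partial_s\psi^\perp$ are blind to the tangent there. Hence
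$$\|\nu[|G(\cdot,s)|]*\psi^\perp_{j'}\|_1\le\frac{Cb^\beta}{1+s^2}.$$
Integrating in $s$ with (7) and adding the error (14) proves (13). ∎

## Appendix C. Proof of Theorem 3.2

Take $k=0$ and let $M=|f*\psi_j|$. For $\omega\in2\pi\mathbb Z^2$, its Fourier coefficients satisfy
$$S^0_{j,j'}f\ge|\hat M(\omega)|\,|\hat\psi^\perp(b\omega)| .$$
By (W2), the three other wavelets have Fourier transforms which vanish on the vertical axis. By (W3), $|\hat\psi^\perp|$ is thus bounded below on a disc centred at a non-zero point of this axis. For small $b$ we can therefore choose $\omega_1\in4\pi\mathbb Z$ and $\omega_2=2\pi l$, with $l$ of either prescribed parity, such that $c\le b|\omega_1|,b|\omega_2|\le C$ and
$$S^0_{j,j'}f\ge c\max\big(|\hat M(0,\omega_2)|,|\hat M(\omega_1,\omega_2)|\big). \tag{17}$$

We use the basis $e=(0,1)$, $n=\xi=(1,0)$, and let
$$P(q,r)=\int|\Theta^\flat(q,s)|\,e^{-irs}\,ds,\qquad m=P(0,0).$$
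We have $m>0$. Indeed $\partial_s\Theta^\flat(0,\cdot)=\psi^\flat(0,\cdot)$, and $\hat\psi$ does not vanish identically on the horizontal axis. For $|q|\le1$, the decay of $\Theta^\flat$ and $\partial_q\Theta^\flat$ gives
$$P(q,r)=m+O(|q|+|r|),\qquad P(q,r)=P(q,0)+P(0,r)-m+O(|qr|). \tag{18}$$

**(i) An oscillating edge.** Let $\varepsilon=b^\beta$ and $\gamma(t)=\varepsilon\,\omega_2^{-1}\cos(\omega_2t)$. Its $\mathbf C^\alpha$ norm is bounded independently of $b$. Let $f$ be the periodic image which equals $1$ when $u_1-\gamma(u_2)\in(0,1/2)$ modulo $1$, and $0$ otherwise. It has two edges, with $v=1$ and $v=-1$ in (10).

Apply the periodic form of Lemma A.1(a), with $\Delta(\gamma',a)\le C\varepsilon a/b$. Then separate the two ridges by Lemma A.2, using curved strips of half-width $1/4$, which costs $O(a^4)$. We obtain
$$\hat M(\omega_1,\omega_2)=2a\int_0^1e^{-i\omega_2t}\,e^{-i\omega_1\gamma(t)}\,P(\gamma'(t),a\omega_1)\,dt+O(\varepsilon a^2/b),$$
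and the same formula with $\omega_1$ replaced by $0$. Insert (18) and $e^{-i\omega_1\gamma}=1-i\omega_1\gamma+O(\varepsilon^2)$. Constants have a zero integral against $e^{-i\omega_2t}$, so
$$\hat M(\omega_1,\omega_2)-\hat M(0,\omega_2)=-i\,a\varepsilon m\,\frac{\omega_1}{\omega_2}+O\big(a\varepsilon(\varepsilon+a/b)\big).$$
If $b$ and $a/b$ are small enough, (17) gives $S^0_{j,j'}f\ge cab^\beta$.

**(ii) Corners.** Use (12) with $\alpha=2$. The horizontal sides of the square have $v_i=0$, so
$$\hat M(0,\omega_2)=2am\int_0^{1/2}e^{-i\omega_2t}dt+O(a^2).$$
For odd $l$, the main term has modulus $4am/|\omega_2|\ge cab$. It dominates when $a/b$ is small.

**(iii) A vanishing contrast.** From $f*\psi_j=a\,\partial f*\Theta_j$ we get
$$f*\psi_j(u)=\sum_{p\in\mathbb Z}(-1)^p\int\sin\big(2\pi(u_2-a\tau)\big)\,\Theta\Big(\tau,\frac{u_1-p/2}a\Big)d\tau .$$
This equals $X(u_1)\sin(2\pi u_2)+Y(u_1)\cos(2\pi u_2)$, with $\|X\|_1=2am+O(a^2)$ and $\|Y\|_1=O(a^2)$.

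For complex numbers $X,Y$, let $E(t)=|X\sin t+Y\cos t|-|X\sin t|$. We claim that $\int_0^{2\pi}|E'|\le C|Y|$. This is clear if $X=0$, and otherwise we may take $X=1$. Let $z$ and $z_0$ be the unit complex numbers with the phases of $\sin t+Y\cos t$ and $\sin t$. Almost everywhere,
$$E'=(\operatorname{Re}z-z_0)\cos t-\operatorname{Re}(\bar zY)\sin t,\qquad|\operatorname{Re}z-z_0|=\tfrac12|z-z_0|^2\le2\min\Big(1,\frac{|Y|^2}{\sin^2t}\Big).$$
Integration proves the claim. The Fourier coefficient of $E$ of index $l$ is therefore $O(|Y|/|l|)$. For even $l$, that of $|\sin t|$ is $-2/(\pi(l^2-1))$. Hence
$$\hat M(0,\omega_2)=-\frac{2\|X\|_1}{\pi(l^2-1)}+O(a^2b),$$
whose modulus is at least $cab^2$ when $a/b$ is small. ∎

## Appendix D. Proof of Theorem 3.3

That (b) implies (a) follows from (3). Assume (a). We show that each arc carries a measure whose projections on two lines are regular, and recover the tangent from these projections.

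**Choice of an orientation.** With $W_i$ as in (12), let $w_i^k(t)=\int W_i(t,s)\,ds$. This function is continuous on $I_i$. Integrating $\psi^k=\partial\Theta$ along lines gives
$$(\psi^k)^\flat(q,s)=\xi\cdot(n-qe)\,\partial_s\Theta^\flat(q,s).$$
The jumps do not vanish, so $w^k_i(t)>0$ whenever $\psi^k$ is not blind to the tangent at $t$. By (W3), such a $k$ exists for every $t$.

Cutting an arc into finitely many pieces keeps the lenses disjoint, and it suffices to prove (b) for each piece. By compactness, we may thus assume that each arc has an orientation $k$ for which $w_i^k\ge c>0$ on $I_i$.

**Isolating an arc.** Fix $k$ and $j'$, and let $j\to-\infty$. By (7) and dominated convergence, $a^{-1}R_jW_i*\psi^\perp_{j'}$ tends to $\nu_i[w_i^k]*\psi_{j'}^\perp$ in $\mathbf L^1$. Since $\Delta_\Gamma(a)\to0$, (12) and (a) give
$$\Big\|\Pi\sum_i\nu_i[w_i^k]*\psi^\perp_{j'}\Big\|_1\le Cb^\beta .$$
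By Lemma A.2,
$$\sum_i\|\nu_i[w_i^k]*\psi_{j'}^\perp\|_1\le Cb^\beta+Cb\le Cb^\beta. \tag{19}$$
We now fix one arc and its orientation $k$, and drop the indices.

**Two projections.** On the axis of angle $k^\perp\pi/4$, the three other wavelets have vanishing Fourier transforms. By (W3), a unit vector $\zeta$ of this axis satisfies
$$\forall r\in[1,2]\quad\exists p\in\mathbb Z,\qquad|\hat\psi^\perp(2^pr\zeta)|+|\hat\psi^\perp(-2^pr\zeta)|>0. \tag{20}$$
By compactness and continuity, (20) holds for all nearby unit vectors. Choose two independent ones, $\zeta_1$ and $\zeta_2$, within an angle $\pi/8$ of $\zeta$.

Since $w>0$, the tangent of the arc stays within an angle $\pi/4$ of this axis. After a change of sign if necessary, $\zeta_l\cdot x'(t)\ge c$ on $I$ for $l=1,2$. The image of $\nu[w]$ under $u\mapsto\zeta_l\cdot u$ thus has a real density $p_l$, with
$$p_l(\zeta_l\cdot x(t))=q_l(t):=\frac{w(t)}{\zeta_l\cdot x'(t)},\qquad t\in I .$$
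We set $q_l=0$ outside $I$. Projections commute with convolutions and do not increase $\mathbf L^1$ norms. Hence (19) gives
$$\|p_l*\kappa_{j'}\|_1\le C2^{\beta j'},\qquad j'\le j_M,$$
where $\hat\kappa(r)=\hat\psi^\perp(r\zeta_l)$ and dilations are now $\mathbf L^1$ normalised in dimension one.

**Regularity of the projections.** We use a standard reproducing formula. Since $p_l$ is real, the last bound also holds for $\bar\kappa$, and hence for the kernel $K$ defined by $\hat K(r)=|\hat\kappa(r)|^2+|\hat\kappa(-r)|^2$. By (20), there is a smooth $\hat H\ge0$, compactly supported in $\mathbb R\setminus\{0\}$, such that $\sum_{j'\in\mathbb Z}(\hat K\hat H)(2^{j'}r)>0$ for $r\ne0$. Dividing $\hat H$ by this sum, we may assume that the sum equals $1$. Then
$$p_l=p_l*H^0+\sum_{j'\le j_M}p_l*K_{j'}*H_{j'},$$
where $H^0$ is a Schwartz function and the series converges in $\mathbf L^1$. Since $0<\beta<1$, for $h\le1$ we get
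$$\Delta(p_l,h)\le Ch+C\sum_{j'\le j_M}2^{\beta j'}\min(1,h2^{-j'})\le Ch^\beta .$$

For any $p\in\mathbf L^1$, the modulus $\Delta(p,h)$ is comparable to $h^{-1}\iint_{|t-t'|\le h}|p(t)-p(t')|\,dt\,dt'$. To see this, write a shift $y\in[0,h]$ as $z+(y-z)$ and average over $z\in[0,h]$. A bound $O(h^\beta)$ is therefore preserved by bi-Lipschitz changes of variable. The map $t\mapsto\zeta_l\cdot x(t)$ extends from $I$ to a bi-Lipschitz map of $\mathbb R$, so $\Delta(q_l,h)\le Ch^\beta$.

**Recovering the tangent.** Let $(\zeta_1^*,\zeta_2^*)$ be the dual basis of $(\zeta_1,\zeta_2)$. On $I$,
$$Q:=q_2\zeta_1^*+q_1\zeta_2^*=\frac{q_1q_2}{w}\,(e+\gamma'n).$$
Thus $\gamma'=(n\cdot Q)/(e\cdot Q)$, where $Q$ is bounded and $e\cdot Q\ge c$. It follows that $|\gamma'(t)-\gamma'(t')|\le C|Q(t)-Q(t')|$ on $I$. The endpoints contribute $O(h)$, so $\Delta(\gamma',h)\le Ch^\beta$. ∎

## Appendix E. Proof of Theorem 3.4

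We bound the error from below by a multiple of $\sigma^2d$ at the zero image, and by a multiple of $d^{-1/2}$ on a stripe.

**Spikes have a non-positive energy.** Let $\ell\ge1$ be an integer with $j_m+\ell\le0$. Let $x_p$ be the $M=4^{-\ell}d$ points of the grid of spacing $2^{j_m+\ell}$ in $[0,1)^2$. For arbitrary signs $\varepsilon_p$, define
$$h=\Pi\sum_p\varepsilon_p\,\varphi_{j_m}(\cdot-x_p)\in\mathbf V .$$
We have $\|h\|_1\le CM$. By Young's inequality and the summation of geometric series, the positive terms of (6) add up to at most $C(\lambda_1+\lambda_2)M2^{-j_m}$.

Among the negative terms, we only keep those with $j=j_m$, $k=k'=0$ and $j'=j_m+i$ for $1\le i\le\ell$. Let $T=|\varphi*\psi|$ and $m=\|T\|_1>0$. Lemma A.2, applied to the squares of side $2^{j_m+\ell}$ centred at the $x_p$, gives
$$\Big\||h*\psi_{j_m}|-\Pi\sum_pT_{j_m}(\cdot-x_p)\Big\|_1\le CM2^{-\ell},\qquad\Big\|\Pi\sum_p\psi_{j'}(\cdot-x_p)\Big\|_1\ge M(1-C2^{i-\ell}).$$
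Moreover,
$$\|T_{j_m}*\psi_{j'}-m\psi_{j'}\|_1\le2^{-i}\|\nabla\psi\|_1\int|u|\,T(u)\,du\le C2^{-i}.$$
Combining these three bounds,
$$\sum_{i=1}^\ell\big\||h*\psi_{j_m}|*\psi_{j_m+i}\big\|_1\ge M\sum_{i=1}^\ell\big(m-C2^{-i}-C2^{i-\ell}\big)\ge M(m\ell-C).$$
Hence $U(h)\le\eta_0M2^{-j_m}(C\varrho+C-m\ell)$. We fix $\ell=\lceil C_0(1+\varrho)\rceil$, with $C_0$ large enough that $U(h)\le0$ for all signs whenever $j_m+\ell\le0$.

**Error at the zero image.** Suppose that $j_m+\ell\le0$ and $f=0$. Then $\hat f$ minimises
$$\Phi(h)=\tfrac12\|h\|^2-\langle Z,h\rangle+\sigma^2U(h).$$
The energy $U$ is positively homogeneous of degree one, and $t\mapsto\Phi(t\hat f)$ is minimal over $t\ge0$ at $t=1$. It follows that $\Phi(\hat f)=-\frac12\|\hat f\|^2$.

Let $Z_p$ be the coordinates of $Z$ on the orthonormal scaling functions located at the $x_p$. They are independent $\mathcal N(0,\sigma^2)$ variables. Take $\varepsilon_p=\operatorname{sign}Z_p$. Since $U(h)\le0$,
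$$-\tfrac12\|\hat f\|^2\le\min_{t\ge0}\Phi(th)\le-\frac{\langle Z,h\rangle^2}{2\|h\|^2}=-\frac1{2M}\Big(\sum_p|Z_p|\Big)^2 .$$
By Jensen's inequality,
$$\mathbb E\|\hat f\|^2\ge\frac2\pi\,\sigma^2\,4^{-\ell}d. \tag{21}$$

**Error on a stripe.** This is the usual dimension argument for linear approximation. Cut $[1/4,3/4]$ into $2\sqrt d$ equal intervals, and let $h_i(u)$ be their indicator functions in the variable $u_1$. They are orthogonal, with squared norms $1/(4\sqrt d)$.

The projector $P_{\mathbf V}$ commutes with vertical grid translations. All $P_{\mathbf V}h_i$ thus belong to the subspace of $\mathbf V$ fixed by these translations, which has dimension $\sqrt d$. By Bessel's inequality, $\sum_i\|P_{\mathbf V}h_i\|^2\le\frac12\sum_i\|h_i\|^2$. Some $h_i$ therefore satisfies $\|h_i-P_{\mathbf V}h_i\|^2\ge1/(8\sqrt d)$. It is the difference of two stripes of $\Lambda$. Since $\hat f\in\mathbf V$, one of these stripes $f$ satisfies
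$$\|\hat f-f\|^2\ge\|f-P_{\mathbf V}f\|^2\ge\frac1{32\sqrt d}. \tag{22}$$

**Conclusion.** If $j_m+\ell>0$, then (22) gives an error of at least $2^{-\ell}/32$. Otherwise (21) and (22) both hold, and the maximum error is at least
$$\Big(\frac2\pi\sigma^24^{-\ell}d\Big)^{1/3}\Big(\frac1{32\sqrt d}\Big)^{2/3}=c\,4^{-\ell/3}\sigma^{2/3}.$$
Since $\sigma\le1$ and $\ell\le C(1+\varrho)$, the theorem follows in both cases. ∎
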